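# On the number of parameters needed to learn a compact class by gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parameters a smooth model needs if gradient flow on the square loss, started at a fixed point, is to learn every target in a compact subset of a Hilbert space. We prove that finitely many parameters suffice if and only if this subset has finite covering dimension. If the dimension is $m$, then $m$ parameters are necessary, $2m+2$ are sufficient, and $2m+1$ are in general not sufficient. With one more parameter, a single model serves all classes of dimension $m$ in a separable space, and only the initial point depends on the class.

*Mathematics Subject Classifications:* 68T07, 41A46, 54F45, 93B05

*Keywords:* gradient flow, underparameterized model, learnability, covering dimension, ensemble controllability, Borsuk–Ulam theorem

## 1. Introduction

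The parameters of a learning model have two roles. They describe the target, and they form the space in which training searches for that description. Very few parameters are needed for the first role, since there are neural networks of fixed size that approximate every continuous function on a cube. It is much less clear how many are needed for the second role when the search follows the gradient of the loss.

We use the setting of Yarotsky [17]. Let $H$ be a real Hilbert space of dimension at least two, for example an $L^2$ space of regression functions. A *model with $W$ parameters* is a $C^\infty$ map $\Phi:\mathbb R^W\to H$. For a target $f\in H$, training is described by the gradient flow

$$
\dot w=-\nabla L_f(w),\qquad L_f(w)=\tfrac12\|f-\Phi(w)\|^2. \tag{1.1}
$$

The loss does not increase along (1.1). Solutions exist for all $t\ge0$, because the Cauchy–Schwarz inequality gives

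$$
\|w(t)-w(0)\|^2\le t\,L_f(w(0)). \tag{1.2}
$$

We say that $\Phi$ *learns* a class $K\subset H$ *from* $w_0$ if, for every $f\in K$, the solution $w_f$ with $w_f(0)=w_0$ satisfies $\Phi(w_f(t))\to f$. Unless stated otherwise, $w_0=0$. Let $W(K)$ be the least number of parameters of a model that learns $K$, with $W(K)=\infty$ if there is no such model.

The problem we address is to decide for which compact classes $W(K)$ is finite, and how large it is. The answer is topological. The *covering dimension* $\dim K$ is the least $m$ such that $K$ has arbitrarily fine finite open covers in which no point belongs to more than $m+1$ sets. We prove that

$$
\dim K\le W(K)\le 2\dim K+2, \tag{1.3}
$$

and that both bounds are attained.

**Related literature:** Maiorov and Pinkus [12] derived universal networks of fixed size from Kolmogorov's superposition theorem [10]. Smaller or more explicit networks were given in [3, 6, 15, 16]. Ismailov [8] used Ostrand's theorem [14] to treat inputs from finite-dimensional compact metric spaces. These results provide good parameters, but do not show that gradient methods find them. Well-known convergence theorems for training, on the other hand, let the number of parameters tend to infinity [4, 9].

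Yarotsky [17] asked whether models with few parameters can learn high-dimensional targets by gradient descent. He proved that for every probability measure on $\mathbb R^d$, $d<\infty$, and every $\varepsilon>0$, some two-parameter model learns a Cantor set of measure greater than $1-\varepsilon$. He also proved that no model with $W$ parameters learns a homeomorphic copy of the sphere $S^W$. The latter argument uses the Borsuk–Ulam theorem, as in the theory of nonlinear widths [5].

**Comparison with other results:** The results of [17] leave open which classes can be learned in full. The positive theorem there requires a finite-dimensional space and discards a set of targets at each stage, so that the remaining targets are separated by gaps. A connected class has no such gaps. Our construction discards no targets, allows $H$ to be infinite-dimensional, and assumes nothing about the smoothness or metric entropy of the class. Its zero-dimensional case already contains the positive theorem of [17] and extends it to separable Hilbert spaces. The matching lower bound does not come from an obstruction to embedding the class in the parameter space, since every $m$-dimensional compact metric space embeds in $\mathbb R^{2m+1}$.

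Several tools are borrowed. Building a model strip by strip along one increasing parameter is from [17], as is the use of uniform convergence in lower bounds. The shifted families of cubes are those of Kolmogorov and Ostrand [10, 14]. Steering a continuum of systems by Lie brackets and polynomial approximation is a method of ensemble control [1, 2, 11]. The extremal example uses the van Kampen–Flores complex (see [13]).

Our theorems concern existence. The models are specially constructed, gradients of the population loss are exact, and we give no bound on the training time.

## 2. Main results

Throughout, $K$ is a nonempty compact subset of $H$. On $\mathbb R^N$, distances and $|\cdot|$ refer to the maximum norm, while gradients are Euclidean. The time-one flow of a vector field $X$ is denoted by $\exp(X)$.

**Theorem 2.1.** *Assume $K$ is homeomorphic to a subset of $\mathbb R^N$, $N\ge1$. Then there is a model with $N+1$ parameters that learns $K$. It can be chosen to learn $K$ from every point of a prescribed bounded set.*

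We write the parameters as $(u,v)\in\mathbb R\times\mathbb R^N$. The parameter $u$ will serve as a clock, and $v$ will store the position of the target in $\mathbb R^N$ with increasing accuracy. We need two facts. The first lets us choose the speed of the clock.

For smooth maps $\Theta:\mathbb R\times\mathbb R^N\to H$ and $g:\mathbb R\to(0,\infty)$, consider the system

$$
\frac{dv_i}{ds}=g(s)\,\frac{\langle f-\Theta,\partial_{v_i}\Theta\rangle}{D_f(s,v)},
\qquad D_f=\langle f-\Theta,\partial_s\Theta\rangle. \tag{2.1}
$$

*Fact 1.* Suppose $u(s)=\int_0^s\sqrt g$ maps $\mathbb R$ onto $\mathbb R$, and define a model by $\Phi(u(s),v)=\Theta(s,v)$. Let $v(s)$, $s\ge s_0$, be a solution of (2.1) along which $D_f>0$. Then the gradient flow started at $(u(s_0),v(s_0))$ traverses the whole curve $(u(s),v(s))$.

Indeed, in the coordinates $(s,v)$, equation (1.1) reads $\dot s=D_f/g$ and $\dot v_i=\langle f-\Theta,\partial_{v_i}\Theta\rangle$. The speed $\dot s$ is positive and continuous along the curve, so every value $s\geq s_0$ is reached in finite time.

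The second fact says that, where $\Theta$ does not depend on $v$, a perturbation can move $v$ in a way that depends nonlinearly on the target.

*Fact 2.* Let $C\subset H$ be compact, $J=[s_0,s_1]$ with $s_0<s_1$, and $P:J\to H$ smooth. Assume that, for every $f\in C$, we have $\langle f-P(s),P'(s)\rangle>0$ on $J$, and that $f-P(s_0)$ and $P'(s_0)$ are linearly independent. Let $U\subset\mathbb R^N$ be open, and let

$$
X_f=\sum_j\xi_j(f)\nabla a_j
$$

be a finite sum with $\xi_j$ continuous on $C$ and $a_j\in C_c^\infty(U)$. Then for every $\varepsilon>0$ and every sufficiently large $G$ there is a smooth $H$-valued map $A$, compactly supported in $(s_0,s_1)\times U$, with the following property. For $\Theta=P+A$, $g\equiv G$ and all $f\in C$, we have $D_f>0$ on $J\times\mathbb R^N$, and every solution of (2.1) satisfies

$$
|v(s_1)-\exp(X_f)(v(s_0))|\le\varepsilon .
$$

To prove this, put

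$$
Z(s,f)=\frac{f-P(s)}{\langle f-P(s),P'(s)\rangle}.
$$

Call the functions $\langle Z(s_0,f),b\rangle$ and $\langle\partial_sZ(s_0,f),b\rangle$, $b\in H$, *basic*. The choice $b=P'(s_0)$ shows that the constant $1$ is basic.

Basic functions separate the points of $C$. Suppose $f_1\ne f_2$ and $Z(s_0,f_1)=Z(s_0,f_2)=z$. Then the numbers $d_i=\langle f_i-P(s_0),P'(s_0)\rangle$ are different, because $f_i=P(s_0)+d_iz$. By linear independence there is $b\perp z$ with $\langle P'(s_0),b\rangle=1$. For this vector, $\langle\partial_sZ(s_0,f_i),b\rangle=-1/d_i$.

Now consider finite sums $Y_f=\sum_j\xi_j(f)Y_j$, where the $\xi_j$ are continuous and the $Y_j$ are smooth vector fields compactly supported in $U$. Call $Y$ *attainable* if, for every real $t$, the map $(f,v)\mapsto\exp(tY_f)(v)$ is a uniform limit on $C\times\mathbb R^N$ of finite compositions of maps

$$
\exp(\xi(f)\nabla a),\qquad \xi\text{ basic},\quad a\in C_c^\infty(U). \tag{2.2}
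$$

Each of these flows is Lipschitz in $v$, uniformly in $f$, so such approximations can be composed. With $[X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X$, we have the standard product formulas

$$
\exp(X+Y)=\lim_{n\to\infty}\big(\exp(Y/n)\exp(X/n)\big)^n,
$$

$$
\exp([X,Y])=\lim_{n\to\infty}\big(\exp(-Y/n)\exp(-X/n)\exp(Y/n)\exp(X/n)\big)^{n^2}.
$$

Their errors are $O(1/n)$, with constants depending only on bounds for the $C^3$ norms of the fields. The convergence is therefore uniform in $f$, and the attainable fields form a Lie algebra.

Let $\mathcal A$ be the set of continuous functions $\xi$ on $C$ such that $\xi\nabla a$ is attainable for every $a\in C_c^\infty(U)$. This is a linear space containing the basic functions, and it is uniformly closed by Gronwall's inequality. It is also an algebra. Given $a$, take $\chi\in C_c^\infty(U)$ equal to $1$ near the support of $a$. Then

$$
(N+2)\nabla a=\sum_{i=1}^N\big[\nabla(\chi v_i),\nabla(v_ia)\big]
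-\big[\nabla(\tfrac12\chi\,v\cdot v),\nabla a\big], \tag{2.3}
$$

since the $i$-th bracket equals $\nabla(a+v_i\partial_ia)$ and the last one equals $\nabla(v\cdot\nabla a-2a)$. For $\xi,\tilde\xi\in\mathcal A$, multiply the first entry of each bracket by $\xi(f)$ and the second by $\tilde\xi(f)$. It follows that $\xi\tilde\xi\in\mathcal A$. By the Stone–Weierstrass theorem, $\mathcal A$ contains all continuous functions on $C$. Hence $X$ is attainable.

Fix a composition of maps (2.2) within $\varepsilon/3$ of $\exp(X_f)$. We next assign distinct times to its factors, in the order in which they are applied. For small $\gamma>0$, give the $j$-th factor the time $t=s_0+2j\gamma$. If its coefficient is $\langle Z(s_0,f),b\rangle$, replace this by $\langle Z(t,f),b\rangle$. If its coefficient is $\langle\partial_sZ(s_0,f),b\rangle$, replace the factor by two factors with the same $a$ and with coefficients

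$$
\langle Z(t,f),-b/\gamma\rangle,\qquad \langle Z(t+\gamma,f),b/\gamma\rangle .
$$

These two coefficients add under composition, and their sum tends uniformly to the original one as $\gamma\to0$. Fixing a small $\gamma$ and renumbering, we obtain a composition of maps

$$
\exp\big(\langle Z(t_j,f),b_j\rangle\nabla a_j\big),\qquad s_0<t_1<\dots<t_r<s_1, \tag{2.4}
$$

that is within $2\varepsilon/3$ of $\exp(X_f)$.

Finally, take $\beta\in C_c^\infty(0,1)$ with integral $1$, put $\alpha=G^{-1/3}$, and set

$$
A(s,v)=\alpha^2\sum_{j=1}^r\beta\Big(\frac{s-t_j}{\alpha}\Big)a_j(v)\,b_j .
$$

For large $G$, the intervals $[t_j,t_j+\alpha]$ are disjoint and lie in $(s_0,s_1)$. Moreover, $A=O(\alpha^2)$ and $\partial_sA=O(\alpha)$, so $D_f>0$. Outside these intervals, solutions of (2.1) are constant. On the $j$-th interval, with $\tau=(s-t_j)/\alpha$, they satisfy

$$
\frac{dv}{d\tau}=\beta(\tau)\big(\langle Z(t_j,f),b_j\rangle+O(\alpha)\big)\nabla a_j(v),
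$$

uniformly in $f$ and $v$. By Gronwall's inequality, the map $v(s_0)\mapsto v(s_1)$ tends uniformly to the composition of the maps (2.4) as $G\to\infty$. This proves Fact 2.

**Proof of Theorem 2.1.** Let $\iota:K\to\mathbb R^N$ be an embedding. After a translation, we may assume that all prescribed initial points satisfy $u\le0$.

The output of the model will be an estimate of $f$ plus an offset, whose decay keeps the clock moving. Take orthonormal vectors $e_1,e_2\in H$ and put

$$
h(s)=Re^{-s},\qquad c(s)=h(s)(\cos s\,e_1+\sin s\,e_2),
$$

where $R>0$ is chosen below. We have $\|c'\|=\sqrt2\,h$ and $\langle -c,c'\rangle=h^2$. Therefore

$$
\langle E-c,\,c'+F\rangle\ge h^2/2
\quad\text{whenever}\quad \|E\|\le h/100,\ \ \|F\|\le 6h/100. \tag{2.5}
$$

For such $E$, the vectors $E-c$ and $c'$ are linearly independent, since $c$ is at distance $h/\sqrt2$ from the line $\mathbb Rc'$.

*Scales.* Put $M=N+1$. We call the interval $k\le s\le k+1$ *stage $k$*. The stages $k=nM+q$, $q=0,\dots,N$, form *round $n$*, where $n=0,1,\dots$. For positive numbers $\ell_0\ge\ell_1\ge\cdots$, write

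$$
\delta_n=\frac{h((n+1)M)}{100},\qquad
\eta_n=\frac{\ell_n}{8M},\qquad
\varepsilon_n=\frac{\eta_{n+1}}{4M}.
$$

First choose $\ell_0$ so large that $|v-\iota(f)|\le\eta_0$ for all initial values $v$ and all $f\in K$. Next choose $R$ so that $\operatorname{diam}K<\delta_0$. By uniform continuity of $\iota^{-1}$, the remaining $\ell_n$ can be chosen so that, for all $n$,

$$
|\iota(f)-\iota(f')|\le3\ell_n\quad\Longrightarrow\quad\|f-f'\|<\delta_n .
$$

*Grids and estimates.* For $k=nM+q$, let $\Lambda_k=\ell_n(\mathbb Z+q/M)$. The hyperplanes $v_i\in\Lambda_k$ divide $\mathbb R^N$ into closed cubes $Q$. Call stage $k$ *good for $f$* if every coordinate of $\iota(f)$ is at distance at least $4\eta_n$ from $\Lambda_k$. The $N+1$ grids of a round are at mutual distance at least $8\eta_n$. Each of the $N$ coordinates thus rules out at most one stage, and every round contains a good stage for $f$.

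Put $K_Q=\{f\in K:\operatorname{dist}(\iota(f),Q)\le\ell_n\}$. Only finitely many of these compact sets are nonempty. Choose $p_Q\in H$ with $\|f-p_Q\|<\delta_n$ for all $f\in K_Q$, taking $p_Q=0$ if $K_Q$ is empty.

Let $\lambda=\varepsilon_n/2$. Take a smooth partition of unity $\{\theta_I\}$ on $\mathbb R$, indexed by the intervals between consecutive points of $\Lambda_k$, such that $\theta_I$ vanishes at distance $\ge\lambda$ from $I$. Define

$$
\Psi_k(v)=\sum_{Q=I_1\times\dots\times I_N}\theta_{I_1}(v_1)\cdots\theta_{I_N}(v_N)\,p_Q .
$$

On the *core* $U_Q=\{v\in Q:\operatorname{dist}(v,\partial Q)>\lambda\}$ we have $\Psi_k=p_Q$. Furthermore,

$$
\partial_{v_i}\Psi_k(v)=0\quad\text{if }\operatorname{dist}(v_i,\Lambda_k)\ge\lambda, \tag{2.6}
$$

$$
\|f-\Psi_k(v)\|<\delta_n\quad\text{if }|v-\iota(f)|\le\ell_n/2. \tag{2.7}
$$

The last inequality holds because $f\in K_Q$ for every cube that contributes to $\Psi_k(v)$.

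We now define $\Theta$ and $g$, and follow the error $\rho(s)=|v(s)-\iota(f)|$ along (2.1).

*The first half of a stage.* For each cube with $K_Q\ne\varnothing$, take $\chi_Q\in C_c^\infty(U_Q)$ equal to $1$ at distance $\ge\eta_n/2$ from $\mathbb R^N\setminus Q$. Take also a continuous function $\kappa_Q:K\to[0,1]$ that equals $0$ when $\operatorname{dist}(\iota(f),\mathbb R^N\setminus Q)\le3\eta_n$ and equals $1$ when this distance is at least $4\eta_n$. Choose $T>0$ with $2\eta_ne^{-T}\le\varepsilon_n$, and set

$$
X_f(v)=T\kappa_Q(f)\,\nabla_v\Big(\chi_Q(v)\big(\iota(f)\cdot v-\tfrac12v\cdot v\big)\Big).
$$

If $\kappa_Q(f)>0$, then $\chi_Q=1$ near the ball $|v-\iota(f)|\le2\eta_n$. On this ball we therefore have, for every $f$,

$$
\exp(X_f)(v)=\iota(f)+e^{-T\kappa_Q(f)}(v-\iota(f)). \tag{2.8}
$$

Apply Fact 2 with $C=K_Q$, $P=p_Q+c$, $U=U_Q$, $\varepsilon=\varepsilon_n$ and $J=J_k=[k+\frac18,k+\frac38]$. Its hypotheses follow from (2.5) and the observation after it. We use one constant $G_k\ge16$ for all the cubes and denote by $A_k$ the sum of the resulting maps. Define

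$$
\Theta(s,v)=c(s)+\Psi_k(v)+A_k(s,v),\qquad k\le s\le k+\tfrac12 .
$$

For $k=0$, we use this formula for all $s\le\frac12$. We require $g=G_k$ on $J_k$. Elsewhere in this half-stage, $g$ may be any smooth positive function.

Suppose $\rho\le2\eta_n$ at the beginning of the half-stage. If $v$ starts in a core $U_Q$, then $f\in K_Q$. The solution stays in $U_Q$, is constant outside $J_k$, and is described on $J_k$ by Fact 2 and (2.8).

If $v$ starts outside the cores, some of its coordinates lie in intervals $[a-\lambda,a+\lambda]$ with $a\in\Lambda_k$. The map $A_k$ vanishes near the hyperplanes $v_i=a\pm\lambda$, so these hyperplanes are invariant by (2.6). Hence those coordinates remain in their intervals, and the solution never enters a core. By (2.6), its other coordinates are constant. Thus $v$ moves by at most $2\lambda=\varepsilon_n$, however large $g$ is. By (2.5) and (2.7), $D_f$ stays bounded away from zero.

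In both cases the solution exists throughout the half-stage with $D_f>0$, and the final value of $\rho$ exceeds its initial value by at most $\varepsilon_n$. If the stage is good for $f$, then the first case occurs with $\kappa_Q(f)=1$, and the final value is at most $2\varepsilon_n$.

*The second half of a stage.* Let $\zeta$ increase smoothly from $0$ to $1$ on $[k+\frac12,k+1]$, be constant near the endpoints, and satisfy $\zeta'\le3$. On this interval put

$$
\Theta(s,v)=c(s)+(1-\zeta(s))\Psi_k(v)+\zeta(s)\Psi_{k+1}(v).
$$

Let $n'$ be the round containing stage $k+1$. Consider the compact set of triples $(s,f,v)$ with $s$ in this interval, $f\in K$ and $|v-\iota(f)|\le\ell_{n'}/2$. On this set, (2.7) applies to both $\Psi_k$ and $\Psi_{k+1}$, so $D_f\ge h^2/2$ by (2.5). The right-hand side of (2.1) is therefore bounded there by a constant multiple of $g$. We take $g$ equal to a constant $g_k>0$ so small that every solution starting with $\rho\le2\eta_{n'}$ moves by at most $\varepsilon_n$. Such a solution stays in the compact set, since $2\eta_{n'}+\varepsilon_n<\ell_{n'}/2$.

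*Convergence.* The map $\Theta$ is smooth. Choose a smooth positive $g$ with the prescribed values and with $g=1$ for $s\le0$. Since $\int_{J_k}\sqrt g\ge1$, the function $u(s)$ maps $\mathbb R$ onto $\mathbb R$.

Suppose round $n$ begins with $\rho\le\eta_n$. At the ends of its successive half-stages,

$$
\rho\le\eta_n+2M\varepsilon_n<2\eta_n.
$$

From the middle of a good stage onward, these values satisfy the stronger bound

$$
\rho\le(2M+1)\varepsilon_n<\eta_{n+1}. \tag{2.9}
$$

These bounds verify in turn the starting condition of each half-stage, including the last one, where $n'=n+1$. They also give the starting condition of the next round. By induction the solution exists for all subsequent $s$, with $D_f>0$. By (2.7),

$$
\|f-\Theta(nM,v(nM))\|\le\delta_n+h(nM)\longrightarrow0 .
$$

Fact 1 and the monotonicity of the loss complete the proof. $\square$

The strict inequality in (2.9) allows us to pass to discrete time.

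**Proposition 2.1.** *For the model just constructed, with initial point $0$, there are step sizes $\gamma_j>0$, independent of $f$, such that the iterates $w_{j+1}=w_j-\gamma_j\nabla L_f(w_j)$ satisfy $\Phi(w_j)\to f$ for every $f\in K$.*

**Proof.** Let $S_n$ be the compact set of pairs $(f,w)$ with $w=(u(nM),v)$ and $|v-\iota(f)|\le\eta_n$. The flow from any point of $S_n$ crosses the hyperplane $u=u((n+1)M)$ transversally, at a point with $|v-\iota(f)|<\eta_{n+1}$. On the way, $\|f-\Phi\|\le2h(nM)$. Since $u$ increases by at least $1$, inequality (1.2) shows that this takes time at least $2\tau$, where $\tau=1/(4R^2)$.

By compactness and Gronwall's inequality, there is $\bar\gamma_n>0$ with the following property. An Euler polygon that meets $S_n$, and has steps at most $\bar\gamma_n$ during the ensuing round, reaches $S_{n+1}$ after a finite time not less than $\tau$. In the meantime it satisfies $\|f-\Phi\|\le3h(nM)$.

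Divide each time interval $[i,i+1]$ into equal steps not exceeding $\min\{\bar\gamma_n:n\le(i+1)/\tau\}$. By induction, the polygon enters round $n$ no earlier than time $n\tau$, and so completes that round with admissible steps. $\square$

The restriction to a bounded set of initial points cannot be dropped from Theorem 2.1, even for finite classes.

**Proposition 2.2.** *For each finite $d$ with $2\le d\le\dim H$, there is a finite set $K\subset\mathbb R^d\subset H$ such that any model that learns $K$ from every initial point has at least $d$ parameters.*

**Proof.** Triangulate $S^{d-1}$ by simplices of diameter at most $\delta=1/(2d)$, and let $K$ be the set of vertices. Suppose $\Phi:\mathbb R^W\to H$ learns $K$ from every point. We construct a continuous map $\omega:S^{d-1}\to\mathbb R^W$ with $\|\Phi(\omega(x))-x\|\le(2j+1)\delta$ on the $j$-skeleton. For $j=0$ this is possible because the vertices are learned.

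Let $\sigma$ be a $j$-simplex, $j\geq1$, with a vertex $f$. On its boundary, $\|\Phi\circ\omega-f\|\le2j\delta$. Extend the boundary map continuously to a $j$-ball, and apply the flow for the target $f$. By Dini's theorem, at some finite time the whole image lies in $\{w:\|\Phi(w)-f\|\le2j\delta\}$. The boundary remains in this set throughout. Attaching its track to the final ball gives an extension of $\omega$ to $\sigma$ with values in this set, and hence with the required bound.

Since $(2d-1)\delta<1$, we have $\omega(x)\ne\omega(-x)$ for all $x$. The Borsuk–Ulam theorem gives $W\ge d$. $\square$

We now turn to (1.3). We use the following classical result.

**Theorem 2.2.** (Menger–Nöbeling; see [7, Chapter V]). *A compact metric space of covering dimension at most $m$ is homeomorphic to a subset of $\mathbb R^{2m+1}$.*

**Theorem 2.3.** *Every nonempty compact set $K\subset H$ satisfies*

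$$
\dim K\le W(K)\le2\dim K+2 .
$$

*In particular, $W(K)$ is finite if and only if $\dim K$ is finite. The lower bound is attained by cubes in linear subspaces. If $m\ge0$ and $\dim H\ge4m+5$, there is a compact set $K\subset H$ with $\dim K=m$ and $W(K)=2m+2$.*

**Proof.** The upper bound follows from Theorems 2.1 and 2.2.

Suppose $\Phi:\mathbb R^W\to H$ learns $K$. The continuous functions $f\mapsto L_f(w_f(t))$ decrease to zero, so they converge uniformly by Dini's theorem. Given $\varepsilon>0$, choose $T$ with $\|f-\Phi(w_f(T))\|<\varepsilon/3$ on $K$. Cover the compact set $\{w_f(T):f\in K\}$ by finitely many open sets $V$ with $\operatorname{diam}\Phi(V)<\varepsilon/3$, each point lying in at most $W+1$ of them. Their preimages under $f\mapsto w_f(T)$ cover $K$ and have diameter at most $\varepsilon$. Hence $\dim K\le W$. A cube in an $m$-dimensional subspace is learned by a linear isometry from $\mathbb R^m$ onto that subspace.

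For the last assertion, let

$$
K_0=\Big\{x\in\mathbb R^{2m+3}:\ x_i\ge0,\ \sum_ix_i=1,\ \text{at most }m+1\text{ of the }x_i\text{ are nonzero}\Big\}.
$$

This is the $m$-skeleton of a $(2m+2)$-simplex. Let $C\subset\mathbb R^{2m+2}$ be a product of Cantor sets of positive Lebesgue measure, and put

$$
K=K_0\times C\subset\mathbb R^{4m+5}\subset H.
$$

The set $K$ contains a copy of $K_0$, and $\dim K\le\dim K_0+\dim C=m$ by the product theorem [7, Chapter III]. Thus $\dim K=m$.

Assume that a model $\Phi$ with at most $2m+1$ parameters learns $K$. Adding unused parameters, we may suppose there are exactly $2m+1$. The orthogonal projection of $\Phi(\mathbb R^{2m+1})$ to the factor $\mathbb R^{2m+2}$ has measure zero, so it omits some $y\in C$. Write $w_x(t)$ for the trajectory with target $(x,y)$, $x\in K_0$.

Points of $K_0$ with disjoint supports are at Euclidean distance at least $\sqrt{2/(m+1)}$. By uniform convergence, there is $T$ such that

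$$
w_x(t)\ne w_{x'}(t')\quad\text{if }t,t'\ge T\text{ and }x,x'\text{ have disjoint supports}. \tag{2.10}
$$

The image under $\Phi$ of any closed ball is compact and disjoint from $K_0\times\{y\}$. Hence $w_x(t)$ tends to infinity, uniformly in $x$.

If $m=0$, then $K_0$ consists of three points with disjoint supports. Two of the three trajectories tend to the same end of the real line, which contradicts (2.10).

Let $m\ge1$. Take a closed ball $B$ containing all points $w_x(T)$, and $T'>T$ such that all points $w_x(T')$ lie outside $B$. The complement of $B$ is homotopy equivalent to $S^{2m}$, and $K_0$ is a complex of dimension $m<2m$. Thus $x\mapsto w_x(T')$ is homotopic to a constant map outside $B$.

Define a continuous map $\Gamma$ on the cone $\{\tau x:0\le\tau\le1,\ x\in K_0\}$ as follows. As $\tau$ decreases from $1$ to $\frac12$, let $\Gamma(\tau x)$ follow $w_x(t)$ from $T$ to $T'$. As $\tau$ decreases from $\frac12$ to $0$, let it follow this homotopy.

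Consider the sphere

$$
\Sigma=\Big\{z\in\mathbb R^{2m+3}:\sum_iz_i=0,\ \|z\|=1\Big\}\cong S^{2m+1}.
$$

For $z\in\Sigma$, subtract the median of the coordinates from each coordinate. The result is nonzero. Divide its positive and negative parts by the larger of their $\ell^1$ norms, and call the resulting vectors $z^+$ and $z^-$. They lie in the cone and have disjoint supports, and at least one of them lies in $K_0$. They depend continuously on $z$ and are interchanged when $z$ is replaced by $-z$.

By the Borsuk–Ulam theorem, the odd map $z\mapsto\Gamma(z^+)-\Gamma(z^-)$ from $\Sigma$ to $\mathbb R^{2m+1}$ has a zero. Hence $w_x(T)=\Gamma(\tau x')$ for some $\tau\in[0,1]$ and $x,x'\in K_0$, whose supports are disjoint if $\tau>0$. For $\tau\le\frac12$ this is impossible, since the left side lies in $B$ and the right side does not. For $\tau\ge\frac12$ it contradicts (2.10). Therefore $W(K)\ge2m+2$. $\square$

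**Remark.** The upper bounds do not involve the linear or Hausdorff dimension of $K$. For orthonormal vectors $e_i$ and any square-summable sequence $a_i>0$, the class $\{\sum_i\pm a_ie_i\}$ is learned with two parameters. So is every simple arc, however rough. The $k$-sparse vectors in the unit ball of $\mathbb R^d$ are learned with $2k+2$ parameters, for every $d$.

**Corollary 2.1.** *Let $\mu$ be a Borel probability measure on a separable Hilbert space $H$, and let $\varepsilon>0$. Then some two-parameter model learns a set of $\mu$-measure greater than $1-\varepsilon$.*

**Proof.** For each vector $e_i$ of an orthonormal basis, choose a countable dense set of numbers $a$ such that the hyperplanes $\langle f,e_i\rangle=a$ are $\mu$-null. By inner regularity, the complement of all these hyperplanes contains a compact set $K$ with $\mu(K)>1-\varepsilon$. Any two points of $K$ are separated by one of the hyperplanes. Thus $K$ is compact and totally disconnected, so $\dim K=0$ and Theorem 2.3 applies. $\square$

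So far the model depends on the class. One more parameter removes this dependence. The device is to store a countable dense family in a single smooth map and to select from it by a real parameter, as is done for activation functions in [6, 12] and [8, Proposition 2.1]. Here that parameter must specify an infinite sequence of choices, and training must not change it.

**Theorem 2.4.** *Assume $H$ is separable and $m\ge0$. There is a model with $2m+3$ parameters that learns every compact set $K\subset H$ with $\dim K\le m$ from an initial point of the form $(y_K,0,\dots,0)$.*

**Proof.** Take $N=2m+1$ and the initial point $0$ in the proof of Theorem 2.1. All choices made there can be restricted to countable sets that do not depend on $K$. The numbers $R,\ell_n,G_k,g_k$ can be rational. The partitions of unity and the functions $\zeta$ can be fixed in terms of these numbers and $k$. The finitely many nonzero vectors $p_Q$ of a stage can be taken from a countable dense subset of $H$. Finally, apply Fact 2 with half the permitted error. By Gronwall's inequality, its map $A$ may then be replaced by a member of a fixed countable $C^1$-dense family of smooth maps compactly supported in $(s_0,s_1)\times U_Q$.

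Call $(R,\Psi_0)$ the *root*, and $(A_k,G_k,g_k,\Psi_{k+1})$ the *$k$-th instruction*. There are countably many roots and countably many possible $k$-th instructions. Number the latter by $j_k=1,2,\dots$. A root and a sequence $(j_k)$ determine a smooth map $\Theta$.

On $(k,k+\frac18)$, the map $\Theta=c+\Psi_k$ does not depend on the $k$-th instruction, and $g$ is unconstrained. We use this interval to delay the instruction. Suppose $g$ has been defined on $(-\infty,k]$ in terms of the root and $j_0,\dots,j_{k-1}$. Fix a smooth positive extension $g^*$ to $(-\infty,k+\frac18)$ with

$$
\int_k^{k+1/8}\sqrt{g^*(s)}\,ds=\infty .
$$

Given $j_k$, let $g=g^*$ until $u$ reaches $u(k)+j_k$. Then continue $g$ smoothly up to $k+1$, in a fixed way, with the values required by the instruction.

This gives a family $\mathcal M$ of models with $N+1$ parameters. Every compact class of dimension at most $m$ is learned by one of them.

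For each root and each integer $n\ge0$, the members of $\mathcal M$ have only finitely many restrictions to $\{u\le n\}$. Indeed, let $k$ be the first index with $j_0+\dots+j_k\ge n$. Then $u(k)+j_k\ge n$, so the restriction is determined by $j_0,\dots,j_{k-1}$. There are only finitely many such sequences.

Call a set of all members with a given root and a given restriction to $\{u\le n\}$ an *$n$-type*. There is one $0$-type for each root, and each $n$-type splits into finitely many $(n+1)$-types. Assign the intervals $[3i,3i+1]$, $i=1,2,\dots$, to the $0$-types. Inductively, assign to the types into which $E$ splits disjoint nondegenerate closed intervals in the interior of its interval $I_E$.

For each $n$-type $E$, choose a member $\Phi_E$ and a smooth function $\chi_E$ that equals $1$ on $I_E$ and $0$ on the intervals of the other $n$-types. Require its support to lie within distance $\frac12$ of $I_E$. Let $E^-$ be the $(n-1)$-type containing $E$, and put $\Phi_{E^-}=0$ if $n=0$. Define

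$$
\widehat\Phi(y,u,v)=\sum_{n\ge0}\ \sum_{E\text{ an }n\text{-type}}
\chi_E(y)\big(\Phi_E(u,v)-\Phi_{E^-}(u,v)\big).
$$

For $n\ge1$, the terms of level $n$ vanish on $\{u\le n-1\}$. The sum is therefore locally finite, and $\widehat\Phi$ is smooth.

Let $\Phi\in\mathcal M$ learn $K$, and let $E_n$ be its $n$-type. Choose $y_K\in\bigcap_nI_{E_n}$. Each $I_{E_n}$ is a neighborhood of $y_K$. For $y\in I_{E_n}$ and $u<n$, the sum telescopes to $\Phi(u,v)$. Thus $\widehat\Phi=\Phi$ and $\partial_y\widehat\Phi=0$ on the hyperplane $y=y_K$. The gradient flow of $\widehat\Phi$ from $(y_K,0,\dots,0)$ stays in this hyperplane and coincides with the gradient flow of $\Phi$. Hence it learns $K$. $\square$

## References

[1] A. Agrachev, Yu. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, *ESAIM Control Optim. Calc. Var.* 22 (2016), 921–938.

[2] A. Agrachev and A. Sarychev, Control on the manifolds of mappings with a view to the deep learning, arXiv:2008.12702.

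[3] Z. Cheng, L.-L. Wang and Z. Wang, Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity, arXiv:2609.35628.

[4] L. Chizat and F. Bach, On the global convergence of gradient descent for over-parameterized models using optimal transport, *NeurIPS*, 2018.

[5] R. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Math.* 63 (1989), 469–478.

[6] N. J. Guliyev and V. E. Ismailov, A single hidden layer feedforward network with only one neuron in the hidden layer can approximate any univariate function, *Neural Comput.* 28 (2016), 1289–1304.

[7] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[8] V. E. Ismailov, On shallow feedforward neural networks with inputs from a topological space, *Ann. Math. Artif. Intell.*, DOI 10.1007/s10472-026-10003-7.

[9] A. Jacot, F. Gabriel and C. Hongler, Neural tangent kernel: convergence and generalization in neural networks, *NeurIPS*, 2018.

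[10] A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, *Dokl. Akad. Nauk SSSR* 114 (1957), 953–956.

[11] J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, *Phys. Rev. A* 73 (2006), 030302.

[12] V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP neural networks, *Neurocomputing* 25 (1999), 81–91.

[13] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[14] P. A. Ostrand, Dimension of metric spaces and Hilbert's problem 13, *Bull. Amer. Math. Soc.* 71 (1965), 619–622.

[15] Z. Shen, H. Yang and S. Zhang, Deep network approximation: achieving arbitrary accuracy with fixed number of neurons, *J. Mach. Learn. Res.* 23 (2022); arXiv:2107.02397.

[16] D. Yarotsky, Elementary superexpressive activations, *ICML*, 2021; arXiv:2102.10911.

[17] D. Yarotsky, Learnability of high-dimensional targets by two-parameter models and gradient flow, *NeurIPS*, 2024; arXiv:2402.17089.
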